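# Multi-Objective Alignment with Bounded Checkpoints: From Any Composer to an Offline Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective decoding and parameter merging train one model per reward and combine the models afterwards. The optimality theory of multi-objective decoding assumes tabular policies, which retain their entire reward. We study what remains possible when each model is an $s$-bit checkpoint.

Fix any class of at most $2^d$ policies and any regularizer. Suppose that some method, with arbitrary separate training and arbitrary decoding, comes within $\delta$ of retraining on the average of every two rewards with values in $[-4,4]$. We prove that every reward with values in $[-1,1]$ can then be optimized to within $\delta+\varepsilon$ from $O(sd/\varepsilon^{10})$ one-bit ratings, collected on **a pool of responses chosen independently of the reward**. It follows that plain parameter averaging, in a suitable parametrization of this size, attains the same guarantee for every number of objectives and every weighting.

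For methods that stay inside the class and handle logarithmically many objectives, the number of ratings becomes nearly linear in $s$, at the price of a constant multiple of $\delta$. We also show that composition can need exponentially larger checkpoints than single-objective alignment, even under barrier regularizers. All results are information-theoretic and worst-case over rewards.

## 1 Introduction

Users weigh helpfulness, safety and other objectives differently, and retraining a language model (LM) for every weighting is expensive. Two popular alternatives train only one model per objective. Rewarded soups (RS) [2] average the parameters of these models. Multi-objective decoding (MOD), due to Shi et al. [1], combines their predictions.

Shi et al. give a theory that favors decoding. Under a strong-barrier $f$-divergence, the optimal base policies determine the optimal policy for every weighting. Without a barrier no algorithm can recover it, and parameter averaging can fail even with one.

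Their positive result rests on a bijection between policies and rewards, up to prompt-dependent shifts. A tabular policy therefore stores a number for every prompt and response. A network or a low-rank adapter cannot do this, and [1] lists function approximation as its first limitation. Later samplers [3, 4] draw more accurately from the product of the base policies, but they cannot restore information that training has discarded.

One could hope to train the models differently, so that they keep what a future partner will need, and then decode more cleverly. We ask: *over all ways of training bounded-size models separately, and all ways of combining them, when can composition match retraining?*

Up to polynomial factors in size and a constant factor in the reward range, it can exactly when the alignment problem is solvable offline. Table 1 compares this answer with [1].

**Table 1.** Results on training-free composition.

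| Result | Policy class | Methods covered | Conclusion |
|---|---|---|---|
| [1], closed form | tabular | response-level MOD | a strong barrier suffices |
| [1], Theorem 2 | particular networks | averaging | averaging can fail |
| [1], Theorem 3 | tabular | any use of the base policies | a barrier is necessary |
| This paper | any finite class | any separate training, any decoding | success yields an offline learner and an averaging scheme |

**Contributions.**

- We convert any two-objective method on reward range $4$ into an offline learner on range $1$, with arbitrarily small extra regret. The method's output may leave the policy class, as MOD's does. The learner in turn gives an averaging scheme for all weightings. See Section 3.
- We give simple classes that need exponentially large checkpoints for composition. One uses the standard barrier regularizers. Another is easy to learn with two rounds of ratings. See Section 4.
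- For methods that stay in the class, we prove a nearly linear conversion of bits into ratings, given logarithmically many objectives. We also show that one distribution approximately covers all near-optimal policies on a smaller reward range. See Section 5.

## 2 Preliminaries

**Alignment under function approximation.** Let $\mathcal Z$ be the finite set of prompt–response pairs. We identify a policy with the distribution it induces on $\mathcal Z$. Let $\Pi\neq\emptyset$ be the policies available to retraining, and let $\widehat\Pi\supseteq\Pi$ be the policies that a method may output. The problem is *proper* if $\widehat\Pi=\Pi$.

A regularizer is any function $\Omega:\widehat\Pi\to[0,\infty)$, for example $\beta I_f(\pi\Vert\pi_{\rm ref})$. For a reward $R:\mathcal Z\to\mathbb R$, put

$$J(R,\pi)=\langle R,\pi\rangle-\Omega(\pi),\qquad V(R)=\sup_{\pi\in\Pi}J(R,\pi),\qquad \operatorname{Reg}(R,\pi)=V(R)-J(R,\pi).$$

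Thus $V$ is the value of ideal retraining. We assume no convexity or smoothness. A reward has *range $B$* if $\|R\|_\infty\le B$.

**Composition schemes.** Each trainer sees one reward in full, and the composer sees only checkpoints.

**Definition 1.** An $(M,s,B,\delta)$-*scheme* consists of a random seed $\omega$, trainers $T_i(R_i,\omega)\in\{0,1\}^s$, and a composer

$$\hat\pi=\mathcal A\big(T_1(R_1,\omega),\dots,T_M(R_M,\omega),\omega\big)\in\widehat\Pi,$$

such that $\mathbb E\operatorname{Reg}(\frac1M\sum_iR_i,\hat\pi)\le\delta$ for all rewards $R_1,\dots,R_M$ of range $B$.

Only the uniform weighting is required. Computation is unlimited, and anything independent of the rewards, such as $\pi_{\rm ref}$, is free. MOD, RS, learned merging rules and decoding-time search over the base models all have this form. Training on mixed rewards and querying reward models during decoding do not.

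**Offline learning.** A *rating* of $z$ is a random sign with mean $R(z)/B$, drawn independently of everything else given $R$.

**Definition 2.** An *offline learner* with $n$ ratings draws a pool $(z_1,\dots,z_n)\in\mathcal Z^n$ and a map $g:\{\pm1\}^n\to\widehat\Pi$, from a distribution that does not depend on $R$. It receives a rating $\sigma_t$ of each $z_t$ and outputs $g(\sigma)$. It has regret $\delta$ if $\mathbb E\operatorname{Reg}(R,g(\sigma))\le\delta$ for every $R$ of range $B$. Unless stated otherwise, $B=1$.

**Formal problem formulation.** Given $(\Pi,\widehat\Pi,\Omega)$, how large must $s$ be for a scheme with small regret to exist, and which composer should it use?

## 3 Proposed Method: Soups of Ratings

### 3.1 Warm-up: offline learners can be averaged

**Proposition 1.** An offline learner with $n$ ratings and regret $\delta$ on range $B$ gives a random parametrization $\theta\mapsto\pi_\theta$ on $[-1,1]^n$, and separately trained checkpoints $\theta_i\in\{\pm1\}^n$, such that

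$$\mathbb E\operatorname{Reg}\Big(\sum_iw_iR_i,\ \pi_{\sum_iw_i\theta_i}\Big)\le\delta$$

for every $M$, every $w\in\Delta^{M-1}$, and all rewards of range $B$.

*Proof.* The shared seed fixes the pool, the map $g$, and independent thresholds $\tau_t$ uniform on $[-1,1]$. Put $\pi_\theta=g\big((\operatorname{sgn}(\theta(t)-\tau_t))_{t\le n}\big)$. Trainer $i$ stores ratings of the pool under $R_i$. For $\theta=\sum_iw_i\theta_i$, the signs passed to $g$ are independent with means $\sum_iw_iR_i(z_t)/B$. They are therefore ratings under the weighted reward. ∎

We call this construction a *soup of ratings*. It looks much weaker than a general scheme, whose trainers may inspect exponentially many responses before deciding what to store.

### 3.2 Towards a converse: simulating an arbitrary composer

**Theorem 1 (Key theorem).** Suppose that a $(2,s,4,\delta)$-scheme exists, and let $\varepsilon\in(0,1)$.

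(a) If $|\Pi|\le2^d$, there is an offline learner with $O(sd/\varepsilon^{10})$ ratings and regret $\delta+\varepsilon$.

(b) If the problem is proper, with $\Pi$ of any cardinality, there is an offline learner with $O(s^2/\varepsilon^{10})$ ratings and regret $2\delta+\varepsilon$.

The implied constants are absolute. In particular, they do not depend on $|\mathcal Z|$ or $\Omega$.

The proof is in Appendix B.2. By minimax, we may draw the reward from a known prior. We rate responses until no further rating says much about the best policy. The useful information that is still missing then forms a sparse random signal, in the sense that it rarely affects any fixed response.

Many independent copies of this signal fit into one bounded reward, which we give to the first trainer. The second reward nearly cancels all copies but one. The first trainer does not know which copy survives, and $s$ bits cannot describe them all. The composer must therefore do about as well without the signal, so the ratings were already sufficient.

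**Remark 1 (Structured rewards).** Let $\mathcal R\subseteq[-1,1]^{\mathcal Z}$ be compact and convex. To obtain a learner for $\mathcal R$, the proof only runs the scheme on rewards computed pointwise from $O(s/\varepsilon^7)$ members of $\mathcal R$, using that many arithmetic operations and comparisons. Some such richness is needed, since a checkpoint that can hold the whole reward model makes composition trivial.

**Remark 2 (Some loss of range is necessary).** In part (a), $4$ cannot be replaced by $1$. Let $\Pi$ be the point masses on $N$ points, with $\Omega=1$. Let $\widehat\Pi$ also contain the uniform distributions on pairs, with $\Omega=0$. Each trainer stores a maximizer of its reward, and the composer outputs the uniform distribution on the stored points.

If the points coincide, this is optimal in $\Pi$. Otherwise, on range $1$, it earns at least $(\mu-1)/2\ge\mu-1\ge V$, where $\mu=(\max R_1+\max R_2)/2$. So $\lceil\log_2N\rceil$ bits give regret at most zero. Yet an offline learner needs $\Omega(N)$ ratings for regret $1/2$ when the reward is $1$ at a hidden point and $-1$ elsewhere.

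### 3.3 Main consequence: averaging is universal

**Corollary 1.** Consider a sequence of problems with $|\Pi_d|\le2^d$. The following statements are equivalent, where each is required for every fixed range $B$ and regret $\delta>0$.

1. There is a scheme for two equally weighted objectives with $\operatorname{poly}(d)$-bit checkpoints.
2. There is an offline learner with $\operatorname{poly}(d)$ ratings.
3. There is a soup of ratings with $\operatorname{poly}(d)$ parameters that serves every number of objectives and every weighting.

*Proof.* For 1 ⇒ 2, divide the rewards and $\Omega$ by $B$ and apply Theorem 1(a). Proposition 1 gives 2 ⇒ 3. A soup is a scheme, so 3 ⇒ 1. ∎

**Comparison with other approaches.** Theorem 2 of [1] shows that averaging can fail in a given network. Corollary 1 locates this failure in the choice of parametrization. If any decoder succeeds with polynomial-size checkpoints in the above sense, then averaging succeeds in some polynomial-size parametrization, with merging weights equal to the preference weights.

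## 4 Examples

Theorem 1 turns lower bounds for offline learning, which are usually easy, into lower bounds against every way of training and composing. Proofs are in Appendix B.3.

**A barrier does not suffice.** Take one prompt, and let $\pi_{\rm ref}$ be uniform on $\{0,1\}^H$. Let $\Omega=\beta I_f(\cdot\Vert\pi_{\rm ref})$, where $f$ is convex, differentiable, and normalized so that $f(1)=f'(1)=0$. Any policy of finite divergence may be output. For $u\in\{0,1\}^d$, let $\pi_u$ force the prefix $u$ with probability $1/2$ and otherwise follow $\pi_{\rm ref}$.

**Proposition 2.** Suppose that $1\le d\le H$, that $\beta\big(f'(2^d)+2f(1/2)\big)\le1$, and that $\Pi$ contains every $\pi_u$. Then every $(2,s,4,1/8)$-scheme has $s\ge c\,2^d/d$, for an absolute constant $c>0$.

For $\Pi=\{\pi_u\}$, a model aligned to one objective needs only $d$ bits. For reverse KL with $\beta\le1$ and $H\ge2/\beta$, composition needs at least a constant times $\beta e^{1/\beta}$ bits. For forward KL, JSD and the $\alpha$-divergences with $0<\alpha<1$, the derivative $f'$ is bounded above. Composition then needs $c\,2^H/H$ bits at every sufficiently small constant $\beta$.

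**The benefit of a second round of ratings does not survive composition.**

**Proposition 3.** For every $m\ge1$ there is a proper problem with $|\Pi|\le2^{m+1}$ and the following two properties. Every reward of range $1$ can be learned to regret $\varepsilon\in(0,1)$ from $O(m\varepsilon^{-2}\log(2/\varepsilon))$ ratings, collected in two adaptive rounds. Every $(2,s,4,1/50)$-scheme has $s\ge c\,2^m/m$.

## 5 Theoretical Analysis

This section sharpens the picture for proper problems. Proofs are in Appendix B.4.

### 5.1 A nearly linear conversion of bits into ratings

Theorem 1(b) is quadratic in $s$. If the scheme handles more objectives, the exponent can be brought arbitrarily close to one.

**Theorem 2.** Let the problem be proper, let $r\ge1$ be an integer, and let $\varepsilon\in(0,1)$. Suppose that an $(M,s,4,\delta)$-scheme exists for some even $M\ge576\,r^2\varepsilon^{-2}\log(2|\mathcal Z|)$. Then there is an offline learner with regret $(r+1)\delta+\varepsilon$ that uses at most

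$$r\left\lceil\big(36\,r^2Ms/\varepsilon^2\big)^{1+1/r}\right\rceil$$

ratings.

**Remark 3 (Interpretation).** For an LM, $\log|\mathcal Z|$ is of the order of the context length times the logarithm of the vocabulary size. The exponent of $s$ cannot be less than one. Indeed, for point masses on $N$ points with $\Omega=0$ and small constant regret, storing the rounded reward takes $O(N)$ bits, while learning takes $\Omega(N)$ ratings.

### 5.2 Necessity of coverage

The next result describes the classes that can be composed.

**Theorem 3.** Suppose that a proper problem has an offline learner with $n$ ratings and regret $\delta$. Then there is a single distribution $\nu$ on $\mathcal Z$ such that, for every $R$ of range $1/2$, every $\pi\in\Pi$ with $\operatorname{Reg}(R,\pi)\le\delta$, and every $K>0$,

$$\pi\big(\{z:\pi(z)>K\nu(z)\}\big)\le22\sqrt{\delta+n/K}.$$

**Remark 4 (How far a composable model can move).** Combine this with Theorem 1(b). If a proper $(2,s,4,\delta)$-scheme exists, then every $\delta$-optimal policy on range $1/2$ has density $O(s^2/\varepsilon^{11})$ with respect to $\nu$, outside a set of mass $O(\sqrt{\delta+\varepsilon})$. Outside that set, its log-likelihood ratio against one reward-independent distribution is at most $2\log s+O(\log(2/\varepsilon))$.

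## 6 Related Work

**Multi-objective LM alignment.** Shi et al. [1] is the closest work, and the idea of ruling out all algorithms that see only base policies comes from its Theorem 3. Kurennoy et al. [3] and Chan et al. [4] address the gap between token-level and response-level combination. Their samplers are composers in the sense of Definition 1. Kim et al. [5] bound the size of a portfolio trained on mixed rewards, which lies outside our model. In distributed estimation, Liu and Ihler [6] relate the loss from combining local maximum-likelihood estimates to the curvature of the model. Our results also range over all training rules.

**Universality of linear sketches.** General algorithms can be converted into linear ones for turnstile streams [7], for modular sums among many players [8], and for constant-size sketches of norms [9]. These theorems suggested our question. Their linear measurements may read the entire input. Theorem 1 produces a few noisy coordinates of the input, and it needs only two players.

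**Techniques and coverage.** Lemma 2 is a version of the pinning argument of Montanari [10] and Raghavendra and Tan [11]. Step 3 of the key proof adapts the $\ell_\infty$ lower bound of Bar-Yossef et al. [12]. Hiding one instance among independent copies is the direct-sum idea of Chakrabarti et al. [13]. The new step is to extract such a hard instance from an arbitrary failure of offline learning. Coverability was introduced by Xie et al. [14] as a sufficient condition for efficient online reinforcement learning. Theorems 1 and 3 show that an approximate form of it is necessary for proper composition.

## 7 Conclusion

For worst-case bounded rewards, composing separately trained checkpoints is polynomially equivalent to learning from a reward-independent pool of ratings, up to a constant factor in the reward range. In this sense no decoder is more powerful than parameter averaging.

The work has three limitations. 1) The learner and the parametrization come from a minimax argument, and need not be efficient or resemble a transformer. 2) The hypotheses concern rewards too complex to be stored in a checkpoint, so they do not rule out good performance on particular rewards. 3) We have not optimized the factor $4$ or the power of $\varepsilon$, and we do not know whether the nearly linear bound holds with only two objectives.

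## References

[1] R. Shi, Y. Chen, Y. Hu, A. Liu, H. Hajishirzi, N. A. Smith, S. S. Du. Decoding-time language model alignment with multiple objectives. arXiv:2406.18853, 2024.

[2] A. Ramé et al. Rewarded soups: towards Pareto-optimal alignment by interpolating weights fine-tuned on diverse rewards. NeurIPS, 2023.

[3] A. Kurennoy, R. Yarullin, F. Reid. Metropolis–Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

[4] R. S. M. Chan et al. Ensembling language models with sequential Monte Carlo. arXiv:2603.05432, 2026.

[5] C. W. Kim et al. Many preferences, few policies: compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.

[6] Q. Liu, A. Ihler. Distributed estimation, information loss and exponential families. NeurIPS, 2014.

[7] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

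[8] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC, 2019.

[9] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. STOC, 2015.

[10] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[11] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[12] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

[13] A. Chakrabarti, Y. Shi, A. Wirth, A. Yao. Informational complexity and the direct sum problem for simultaneous message complexity. FOCS, 2001.

[14] T. Xie, D. J. Foster, Y. Bai, N. Jiang, S. M. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

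# Appendix

## A Notation

All maps are measurable, $s,d,n$ are positive integers, and information is measured in nats. Put $\widehat V(R)=\sup_{\pi\in\widehat\Pi}J(R,\pi)$. The functions $V$, $\widehat V$ and $J(\cdot,\pi)$ are $1$-Lipschitz in $\|\cdot\|_\infty$.

We use Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$ and three standard facts.

- **(F1)** If $X_1,\dots,X_k$ are independent given $W$, and $Y$ has $s$ bits, then $\sum_jI(X_j;Y\mid W)\le s$.
- **(F2)** If $Y_1,\dots,Y_k$ are independent given $(X,W)$, then $I(X;Y_1,\dots,Y_k\mid W)\le\sum_iI(X;Y_i\mid W)$.
- **(F3)** If $b$ is a fair bit and $Y$ has law $P_b$ given $b$, then $I(b;Y)\ge\frac12\mathrm{TV}(P_0,P_1)^2$.

## B Omitted Proofs

### B.1 Two lemmas

**Lemma 1 (Reduction to a prior).** Suppose that for every finitely supported random reward $R$ of range $1$, there are at most $n$ fixed points whose ratings $D$ satisfy

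$$\mathbb E\,\widehat V\big(\mathbb E[R\mid D]\big)\ge\mathbb E\,V(R)-\rho.$$

Then for every $\rho'>\rho$ there is an offline learner with $n$ ratings and regret $\rho'$.

*Proof.* Let $\gamma=\min\{1,(\rho'-\rho)/3\}$. Consider deterministic learners whose outputs satisfy $\Omega\le\inf\Omega+3$. Every policy that is $\gamma$-optimal in $\widehat\Pi$ for a reward of range $1$ satisfies this restriction.

The law of the ratings is $(n/2)$-Lipschitz in $R$ in total variation. Hence the expected regrets of these learners share one Lipschitz constant. Choose a finite net of rewards such that moving to the nearest net point changes each expected regret by at most $\gamma$.

For any prior on the net, rate the given points and output a $\gamma$-optimal policy for $\mathbb E[R\mid D]$. Since $J$ is affine in $R$, the average regret is at most $\rho+\gamma$. The minimax theorem applies because one player has finitely many pure strategies. It gives a mixture of learners with regret at most $\rho+2\gamma$ on the net, and so at most $\rho+3\gamma$ everywhere. ∎

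**Lemma 2 (Pinning).** Let $(R,U,D_0)$ be jointly distributed, with $R$ of range $1$ and $I(U;R\mid D_0)\le h$. For every $n$, one can extend $D_0$ to $D$ by fewer than $n$ fresh ratings at fixed points, so that

$$\xi:=\mathbb E[R\mid U,D]-\mathbb E[R\mid D]$$

satisfies $\mathbb E\,\xi(z)^2\le2h/n$ for every $z$.

*Proof.* Start with $D=D_0$. While a fresh rating $\sigma_z$ of some $z$ has $I(U;\sigma_z\mid D)>h/n$, append it to $D$. This condition concerns the joint law, so the chosen points are not random.

By the chain rule and data processing, the appended information sums to at most $I(U;R\mid D_0)\le h$. The process therefore stops after fewer than $n$ steps. At that time $\xi(z)=\mathbb E[\sigma_z\mid U,D]-\mathbb E[\sigma_z\mid D]$, and Pinsker's inequality gives $\mathbb E\,\xi(z)^2\le2I(U;\sigma_z\mid D)\le2h/n$. ∎

### B.2 Proof of the key theorem

Fix a finitely supported random reward $R$ of range $1$, and set

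$$L=\lceil15/\varepsilon\rceil,\qquad\eta=1/L,\qquad k=2sL^4,\qquad q=4L^3.$$

**Step 1: the missing information is sparse.** We choose a variable $U$ with $I(U;R)\le h$ that determines a policy $\pi_U\in\Pi$. Write $v=\mathbb EJ(R,\pi_U)$.

- In case (a), let $U=\pi_U$ maximize $J(R,\cdot)$ over $\Pi$. We may take $h=d$, and $v=\mathbb EV(R)$.
- In case (b), run the scheme on $(R,R)$. Let $U$ consist of the seed and both checkpoints, and let $\pi_U$ be the output. We may take $h=2s$, and $v\ge\mathbb EV(R)-\delta$.

Apply Lemma 2 with empty $D_0$ and $n=2hkqL^3=16hsL^{10}$. With $\bar R=\mathbb E[R\mid D]$, we get

$$\|\xi\|_\infty\le2,\qquad\mathbb E[\xi\mid D]=0,\qquad\mathbb E\,\xi(z)^2\le\frac{\eta^3}{kq},\qquad\mathbb EJ(\bar R+\xi,\pi_U)=v.\tag{1}$$

Since $14\eta<\varepsilon$, Lemma 1 reduces both parts of the theorem to the inequality

$$\mathbb E\,\widehat V(\bar R)\ge v-\delta-14\eta.\tag{2}$$

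**Step 2: copies of the signal occupy disjoint blocks.** Draw independent copies $D_1,\dots,D_k$ of $D$. For each $j$, draw $U_{j1},\dots,U_{jq}$ independently from the law of $U$ given $D=D_j$. Let $\bar R_j$, $\xi_{ja}$ and $\pi_{ja}$ be the corresponding objects. Define $\mathcal B_j$ as the set of $z$ such that

$$\text{(i) }\max_a|\xi_{ja}(z)|>\eta,\qquad\text{(ii) }\max_{l\ne j,\,a}|\xi_{la}(z)|\le\eta,\qquad\text{(iii) }\Big|\frac1q\sum_a\xi_{ja}(z)\Big|\le\eta.$$

By (i) and (ii), these sets are disjoint. Put $\xi'_{ja}=\mathbf 1_{\mathcal B_j}\xi_{ja}$.

Fix $j,a,z$ and condition on $(D_j,U_{ja})$, which determines $\pi_{ja}$. There are three ways to have $z\notin\mathcal B_j$.

- If (i) fails, then $|\xi_{ja}(z)|\le\eta$.
- The other groups are independent of the conditioning. By (1), Markov's inequality and a union bound, (ii) fails with probability at most $\eta$.
- The other terms in (iii) are conditionally independent and centered. The average has second moment at most $4/q=\eta^3$, so (iii) fails with probability at most $\eta$.

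The conditional mean of $|\xi_{ja}(z)-\xi'_{ja}(z)|$ is therefore at most $\eta+2\cdot2\eta=5\eta$. Summing against $\pi_{ja}$ and using (1) gives

$$\mathbb EJ(\bar R_j+\xi'_{ja},\pi_{ja})\ge v-5\eta.\tag{3}$$

**Step 3: a checkpoint cannot describe every block.** Fix the outcome of Step 2. For $t\in\{0,\dots,L\}$, put

$$\phi_l(a,t)=\mathbf 1_{\mathcal B_l}\Big(\bar R_l+\frac tL\,\xi_{la}\Big).$$

This function has range $1$, because both $\bar R_l$ and $\bar R_l+\xi_{la}$ do.

Draw a fresh seed $\omega$. For each $l\in[k]$, draw independent uniform variables $a_l\in[q]$, $t_l\in\{0,\dots,L-1\}$ and $b_l\in\{0,1\}$. In *experiment* $(j,a,t)$, run the scheme on

$$R_1=2\phi_j(a,t)+2\sum_{l\ne j}\phi_l(a_l,t_l+b_l),\qquad R_2=2\cdot\mathbf 1_{\mathcal Z\setminus\mathcal B_j}\bar R_j-2\sum_{l\ne j}\phi_l(a_l,t_l).$$

Since the blocks are disjoint, $\|R_1\|_\infty\le2$ and $\|R_2\|_\infty\le4$. For the same reason,

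$$\Big\|\frac{R_1+R_2}2-\bar R_j-\frac tL\,\xi'_{ja}\Big\|_\infty=\Big\|\sum_{l\ne j}\frac{b_l}L\,\xi'_{la_l}\Big\|_\infty\le2\eta.\tag{4}$$

Let $P_{j,a,t}$ be the law of $\big(\omega,(a_l,t_l)_{l\ne j},T_1(R_1,\omega)\big)$ in this experiment. For fixed $j$, this triple determines $R_2$, and hence the output $\hat\pi$, through a map that does not depend on $(a,t)$. Also, $P_{j,a,0}$ does not depend on $a$.

Now put

$$Y=T_1\Big(2\sum_l\phi_l(a_l,t_l+b_l),\ \omega\Big),\qquad W=\big(\omega,(a_l,t_l)_{l\in[k]}\big).$$

By (F1), $\sum_jI(b_j;Y\mid W)\le s$. Given $a_j=a$, $t_j=t$ and $b_j=b$, the remaining coordinates of $(W,Y)$ have law $P_{j,a,t+b}$. Since $b_j$ is independent of $W$, (F3) gives

$$I(b_j;Y\mid W)\ge\frac1{2qL}\sum_{a}\sum_{t<L}\mathrm{TV}(P_{j,a,t},P_{j,a,t+1})^2.$$

By the triangle inequality over $t$ and the Cauchy–Schwarz inequality,

$$\frac1{kq}\sum_{j,a}\mathrm{TV}(P_{j,a,0},P_{j,a,L})\le L\sqrt{2s/k}=\eta.$$

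Write $\mathbb E_{j,a,t}$ for expectation in experiment $(j,a,t)$. At $t=0$ the law of $\hat\pi$ does not depend on $a$. Condition (iii) then gives $\frac1q\sum_a\mathbb E_{j,a,0}\langle\xi'_{ja},\hat\pi\rangle\le\eta$. As $\langle\xi'_{ja},\hat\pi\rangle\in[-2,2]$, it follows that

$$\frac1{kq}\sum_{j,a}\mathbb E_{j,a,L}\langle\xi'_{ja},\hat\pi\rangle\le\eta+4\eta=5\eta.\tag{5}$$

**Step 4: conclusion.** In each experiment the rewards are independent of $\omega$, so the scheme's guarantee applies. Using (4) twice, and the fact that $\pi_{ja}\in\Pi$, we obtain

$$\widehat V(\bar R_j)+\mathbb E_{j,a,L}\langle\xi'_{ja},\hat\pi\rangle\ \ge\ \mathbb E_{j,a,L}\,J(\bar R_j+\xi'_{ja},\hat\pi)\ \ge\ J(\bar R_j+\xi'_{ja},\pi_{ja})-\delta-4\eta.$$

Average over $j$, $a$ and the draws of Step 2. Inequalities (3) and (5) give (2). ∎

For Remark 1, take the net in Lemma 1 inside $\mathcal R$. The $k(q+1)=O(s/\varepsilon^7)$ functions $\bar R_j$ and $\bar R_j+\xi_{ja}$ are conditional means, so they lie in $\mathcal R$. The rewards $R_1$ and $R_2$ are computed pointwise from them.

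### B.3 Proofs for Section 4

**Proof of Proposition 2.** A scheme for $\Pi$ is also a scheme for the subclass $\{\pi_u\}$, so we work with that subclass. Let $N=2^d$. The ratio $\pi_u/\pi_{\rm ref}$ equals $(N+1)/2$ on responses with prefix $u$, and $1/2$ elsewhere. Convexity gives $0\le f(t)\le(t-1)f'(t)$, so

$$\Omega(\pi_u)\le\beta\big(f'(N)/2+f(1/2)\big)\le1/2.$$

Let $R_u$ be $1$ on responses with prefix $u$ and $-1$ elsewhere. Then $V(R_u)\ge-1/2$.

Take $u$ uniform. A pool of size $n$ contains a response with prefix $u$ with probability at most $n/N$. Otherwise all ratings are $-1$, and the output is $g(-1,\dots,-1)$. The output's expected mass on that prefix is therefore at most $(n+1)/N$, and the regret is at least $1/2-2(n+1)/N$.

Theorem 1(a) with $\varepsilon=1/8$ gives regret $1/4$ with $n=O(sd)$. Hence $n+1\ge N/8$, which proves the bound. ∎

**Proof of Proposition 3.** Let $\mathcal Z$ consist of the cube $\mathbb F_2^m$ and the extra points $(u,b)$, where $u\in\mathbb F_2^m\setminus\{0\}$ and $b\in\{0,1\}$. The class contains the uniform distribution $\pi_0$ on the cube, with $\Omega=0$, and the policies

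$$\pi_{u,b}=0.9\,\mathrm{Unif}(u^\perp)+0.1\,\mathbf 1_{\{(u,b)\}},\qquad\Omega(\pi_{u,b})=1/2.$$

*Two rounds suffice.* Let $c_u$ be the Fourier coefficients of $R$ on the cube. Then $J(R,\pi_0)=c_0$ and

$$J(R,\pi_{u,b})=0.9(c_0+c_u)+0.1R(u,b)-1/2\le c_0+0.9c_u-0.3.$$

So only indices with $c_u>1/3$ can improve on $\pi_0$.

In the first round, rate uniform points of the cube to estimate every $c_u$ within $\varepsilon/20$. Keep each $u\neq0$ whose estimate is at least $1/4$. This keeps every useful index, and by Parseval's identity it keeps at most $25$ indices. In the second round, estimate $R(u,b)$ for these indices to the same accuracy. Output the best estimated policy among these and $\pi_0$.

By Hoeffding's inequality, $O(m\varepsilon^{-2}\log(2/\varepsilon))$ ratings make the failure probability at most $\varepsilon/6$. The regret is at most $\varepsilon/2$ on success and at most $3$ otherwise.

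*Composition is expensive.* Draw $(u,b)$ uniformly. Let $R(z)=(-1)^{u\cdot z}$ on the cube, $R(u,b)=1$, and $R=-1$ at the other extra points. Then $\pi_{u,b}$ has value $0.5$, and every other policy has value at most $0.3$.

If the pool misses both $(u,0)$ and $(u,1)$, the output is independent of $b$. An offline learner therefore has regret at least $0.1\big(1-n/(2^m-1)\big)$. Theorem 1(a) with $\varepsilon=0.03$ gives regret $0.05$ with $n=O(sm)$, so $n\ge(2^m-1)/2$. ∎

### B.4 Proofs for Section 5

**Proof of Theorem 2.** Put $\eta=\varepsilon/(6r)$ and $n=\lceil(Ms/\eta^2)^{1+1/r}\rceil$. Fix a finitely supported random reward $R$ of range $1$.

We maintain ratings $D$ at fixed points, a variable $U$ with $I(U;R\mid D)\le h$, and a policy $\pi\in\Pi$ determined by $(U,D)$. Each round uses the scheme itself to shrink $h$.

Initially $D$ is empty, and we run the scheme with all rewards equal to $R$. Let $U$ be the seed and the checkpoints, and let $\pi$ be the output. Then $h=Ms$ and $\mathbb EJ(R,\pi)\ge\mathbb EV(R)-\delta$.

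*One round.* Extend $D$ by Lemma 2, and write $\bar R=\mathbb E[R\mid D]$. The resulting $\xi$ is centered, and

$$\mathbb EV(\bar R+\xi)\ge\mathbb EJ(\bar R+\xi,\pi)=\mathbb EJ(R,\pi).\tag{6}$$

Let $k=\lceil\eta^2n/(2h)\rceil$. For $i\le M/2$, take fresh independent copies $\xi_{i2},\dots,\xi_{ik}$ from the unconditional law of $\xi$, and set

$$A_i=\operatorname{clip}_{[-2,2]}(\xi+\xi_{i2}+\dots+\xi_{ik}).$$

With a fresh seed $\omega$, run the scheme on the rewards $2A_1,\dots,2A_{M/2}$ and $M/2$ copies of $2\bar R$. Let $Y_1,\dots,Y_{M/2}$ be the first $M/2$ checkpoints, and put $U'=(\omega,Y_1,\dots,Y_{M/2})$. The output $\pi'$ lies in $\Pi$ and is determined by $(U',D)$.

*The value barely drops.* Clipping is $1$-Lipschitz and fixes $\xi$. Hence, for every $z$,

$$\big|\mathbb E[A_i(z)\mid\xi]-\xi(z)\big|\le\sqrt{(k-1)\cdot2h/n}\le\eta.$$

Given $\xi$, the $A_i$ are independent with values in $[-2,2]$. Hoeffding's lemma and the sub-Gaussian maximal inequality give

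$$\mathbb E\Big\|\frac2M\sum_iA_i-\xi\Big\|_\infty\le\eta+\sqrt{16\log(2|\mathcal Z|)/M}\le2\eta.$$

So the average reward given to the scheme is within $2\eta$ of $\bar R+\xi$ in expected sup norm. The policy $\pi'$ is a function of $(U,D)$ and independent randomness. Together with (6), this yields

$$\mathbb EJ(R,\pi')=\mathbb EJ(\bar R+\xi,\pi')\ge\mathbb EV(\bar R+\xi)-\delta-4\eta\ge\mathbb EJ(R,\pi)-\delta-4\eta.$$

*The information shrinks.* Each $A_i$ is a symmetric function of $k$ independent, identically distributed vectors, one of which is $\xi$. By (F1), $I(\xi;Y_i\mid\omega)\le s/k$. The $Y_i$ are independent given $(\xi,\omega)$, and $U'$ is independent of $(R,D)$ given $\xi$. By data processing and (F2),

$$I(U';R\mid D)\le I(U';\xi)\le\frac{Ms}{2k}\le\frac{Ms}{\eta^2n}\,h\le(Ms/\eta^2)^{-1/r}\,h.$$

Replace $(U,\pi)$ by $(U',\pi')$, and replace $h$ by the last expression.

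*Conclusion.* After $r$ rounds we have used at most $rn$ ratings, and $h=\eta^2$. Resample $U$ from its law given $D$, independently of $R$, and call the resulting policy $\tilde\pi$.

This leaves the expected penalty unchanged. By Pinsker's inequality, it changes the law of $(R,D,U)$ by at most $\eta/\sqrt2$ in total variation, and hence the expected reward by at most $\sqrt2\,\eta$. Therefore

$$\mathbb EV\big(\mathbb E[R\mid D]\big)\ge\mathbb EJ(R,\tilde\pi)\ge\mathbb EV(R)-(r+1)\delta-(4r+\sqrt2)\eta.$$

Since $(4r+\sqrt2)\eta<\varepsilon$, Lemma 1 completes the proof. ∎

**Proof of Theorem 3.** Let $\mu$ be the law of a uniformly chosen point of the pool. For $t\in[0,1]$, let $\hat\pi_t$ be the learner's output on the reward $tR$, and put $p_t=\mathbb E\hat\pi_t$. The distribution $\nu=(\mu+p_0)/2$ does not depend on $R$.

Let $S=\{z:\pi(z)>K\nu(z)\}$ and $u=\frac12\mathbf 1_S$. Since $\nu(S)\le1/K$, both $\mu(S)$ and $p_0(S)$ are at most $2/K$.

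Couple the runs on $tR$ and $tR+u$ so that they agree unless the pool meets $S$. That event has probability at most $2n/K$. Regrets are nonnegative because the problem is proper, and $\operatorname{Reg}(tR+u,\cdot)\le\operatorname{Reg}(tR,\cdot)+1/2$. Splitting according to whether the pool meets $S$ gives

$$\mathbb E\operatorname{Reg}(tR+u,\hat\pi_t)\le2\delta+n/K.\tag{7}$$

Put $\gamma=3\delta+n/K$. For $t<t'$, inequality (7) and the guarantee on $t'R$ give

$$\mathbb EJ(tR+u,\hat\pi_{t'})\le\mathbb EJ(tR+u,\hat\pi_t)+2\delta+n/K,\qquad\mathbb EJ(t'R,\hat\pi_t)\le\mathbb EJ(t'R,\hat\pi_{t'})+\delta.$$

On adding these, the penalties cancel:

$$\langle u,p_{t'}-p_t\rangle\le\gamma+(t'-t)\langle R,p_{t'}-p_t\rangle.$$

Summing over $\ell$ equal steps from $0$ to $1$ gives $\langle u,p_1-p_0\rangle\le\ell\gamma+1/\ell$. The same two inequalities at $t=t'=1$, with $\pi$ in place of $\hat\pi_{t'}$, give $\langle u,\pi-p_1\rangle\le\gamma$. Hence

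$$\tfrac12\pi(S)\le1/K+(\ell+1)\gamma+1/\ell.$$

Let $\rho=\delta+n/K$. We may assume $\rho\le1$. With $\ell=\lceil\rho^{-1/2}\rceil$, the three terms are at most $\sqrt\rho$, $9\sqrt\rho$ and $\sqrt\rho$. Thus $\pi(S)\le22\sqrt\rho$. ∎
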